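# The Price of Locality in Subspace Perturbation: Tight Bounds for Sparse and Block Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) fine-tuning is often restricted to a few coordinates or blocks per step. Park et al. analyze such subspace perturbations under a local assumption: on each small ball, the Hessian is dominated by a matrix of intrinsic dimension $r$. We determine the best that any block selection rule can achieve under this assumption. For an $L$-smooth loss with initial gap $\Delta$, dense Gaussian perturbation reaches an $\varepsilon$-stationary point in $O(K)$ evaluations, where $K=rL\Delta/\varepsilon^2$. If the assumption holds at radius $R$ and there are $N$ blocks, we prove that the worst-case number of blocks that must change is

$$\Theta\Big(\min\Big\{N,\ K+\sqrt N\min\Big\{\sqrt K,\ \frac{\Delta}{\varepsilon R}\Big\}\Big\}\Big).$$

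At radius zero this number is asymptotically $\sqrt{\pi NK}$, including the constant. Hence sparse updates in dimension $d$ can be dimension-free only if the radius grows like $\sqrt d$, even for a method that knows the loss. We also show that, at small radius, finding a $k$-sparse stationary point takes $\widetilde\Omega(dK/k)$ evaluations. We give an algorithm that attains the optimal order of sparsity and matches this trade-off in $d$, $r$ and $k$ up to logarithms.

## 1 Introduction

Zeroth-order optimization minimizes a loss using only its values. Classical guarantees lose a factor of the dimension $d$ relative to gradient descent [11], yet MeZO [9] fine-tunes language models with billions of parameters in this way. The usual explanation is that the Hessian has a small effective rank $r$, which takes the place of $d$.

Many later methods perturb and update only part of the model [7, 12, 16]. Park et al. [12] propose a common analysis of these methods. They shrink the ball on which MeZO assumes a low-rank Hessian bound, state a dimension-free rate under the weaker assumption, and identify adaptive block selection as a route to further gains. For dense Gaussian perturbation, it has since been shown that the ball can shrink to a single point [2, 13].

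However, these results do not cover sparse or block updates, and [2] leaves such estimators for future work. It is easy to make a random mask fail by hiding the gradient in one coordinate, but a good selection rule removes that obstacle. This leaves the following question:

> *If blocks are selected perfectly, how many must change, and how does the answer depend on the radius of the curvature assumption?*

We answer this question for every radius. Our contributions are as follows.

- **A tight law for every radius.** We determine, up to absolute constants, how many blocks must change before the gradient can be small. The lower bound holds for every selection rule, step size and oracle. It rules out the dimension-free rate of [12] for every choice of coordinate masks.

- **The sharp constant.** A pointwise trace bound always guarantees an $\varepsilon$-stationary point on at most $\sqrt{\pi NK}$ blocks. We construct losses showing that $\sqrt\pi$ cannot be lowered.

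- **A trade-off between evaluations and sparsity.** At small radius, the number of evaluations times the number of changed coordinates must be $\widetilde\Omega(dK)$, even for convex losses. We give a ZO algorithm that meets this bound up to logarithms and a factor $\sqrt{L\Delta}/\varepsilon$.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms. The symbol $\xi$ denotes a standard Gaussian variable or vector, and $\varphi,\Phi$ are the standard normal density and distribution function. The letters $c,C$ denote positive absolute constants. A point is *$\varepsilon$-stationary* if $\|\nabla\mathcal L(\theta)\|\le\varepsilon$. Methods start at $0$, so $\theta$ is the change from the pretrained weights.

**Blocks.** The $d$ coordinates are partitioned into $N$ nonempty blocks $\theta^{(1)},\dots,\theta^{(N)}$ of arbitrary sizes, and $\|\theta\|_0$ counts the nonzero blocks. Taking $N=d$ gives ordinary sparsity.

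**Subspace ZO-SGD.** Given a matrix $M_t$ and $u_t\sim\mathcal N(0,I_d)$, the method of [12] takes the step

$$\theta_{t+1}=\theta_t-\alpha\,\frac{\mathcal L(\theta_t+\mu M_tu_t)-\mathcal L(\theta_t-\mu M_tu_t)}{2\mu}\,M_tu_t .$$

We call any rule that changes at most $s$ blocks per iteration an *$s$-block method*. Coordinate masks of size $s$ give one example, with $N=d$. The MeZO-BCD algorithm of [12] is another, with $s=1$.

## 3 Theoretical Limits of Subspace Perturbation

### 3.1 Function Class and Standard Assumptions

We use two standard conditions.

**(C-1)** $\mathcal L\in C^2(\mathbb R^d)$ and $\|\nabla^2\mathcal L\|\le L$ everywhere.

**(C-2)** $\mathcal L(0)-\inf\mathcal L\le\Delta$.

**Assumption 3.1 (Local Intrinsic Dimension at Radius $R$).** For every $\theta$ there is a matrix $H(\theta)$, called an *envelope*, such that $0\preceq H(\theta)\preceq LI$, $\operatorname{Tr}H(\theta)\le rL$, and

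$$\nabla^2\mathcal L(\theta')\preceq H(\theta)\qquad\text{whenever }\|\theta'-\theta\|\le R .$$

For $r\ge1$ and $R\in[0,\infty]$, let $\mathcal F(r,R)$ be the class of losses satisfying all three conditions. Define

$$T_0=\frac{L\Delta}{\varepsilon^2},\qquad K=rT_0,\qquad K_R=\min\Big\{K,\ \frac{\Delta^2}{\varepsilon^2R^2}\Big\},$$

with $K_0=K$ and $K_\infty=0$. **We assume $T_0\ge100$ throughout.**

**Remark on Assumption 3.1.** This is the assumption of [12], imposed at every point and with the radius as a parameter. They bound $\operatorname{Tr}H/\|H\|$, which implies our trace bound. Conversely, raising the top eigenvalue of our $H$ to $L$ gives their condition with $r+1$. All our hard instances are noise-free and have gradient norm at most $5\varepsilon$, so they also meet the remaining conditions of their convergence theorem.

The benchmark is dense perturbation. With Gaussian directions, $O(K)$ evaluations find an $\varepsilon$-stationary point with probability $2/3$ on all of $\mathcal F(r,0)$ [13].

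### 3.2 Support Complexity of Sparse and Block Methods

The following quantity measures what perfect selection can achieve.

**Definition 3.2 (Support Complexity).** Let $k^\star(R)$ be the least integer $k$ such that every $\mathcal L\in\mathcal F(r,R)$ has an $\varepsilon$-stationary point with $\|\theta\|_0\le k$.

An $s$-block method that knows the loss needs exactly $\lceil k^\star(R)/s\rceil$ iterations in the worst case.

**Theorem 3.3 (Support Complexity at Every Radius).** For every partition and every $R\in[0,\infty]$,

$$\frac1{200}\min\big\{N,\ K+\sqrt{NK_R}\big\}\ \le\ k^\star(R)\ \le\ 2\min\big\{N,\ K+\sqrt{NK_R}\big\}.$$

**Observation.** For $N\ge K$ there are three regimes.

| Radius | Order of $k^\star(R)$ |
|---|---|
| $R\le\sqrt{\Delta/(rL)}$ | $\sqrt{NK}$ |
| $\sqrt{\Delta/(rL)}\le R\le\varepsilon\sqrt N/(rL)$ | $\sqrt N\,\Delta/(\varepsilon R)$ |
| $R\ge\varepsilon\sqrt N/(rL)$ | $K$ |

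**Novelty.** At $R=\infty$, the upper bound is the familiar trace bound for coordinate descent [10]. At $R=0$, the usual descent argument gives $O(NT_0)$ block steps, which says nothing about the support. On the lower side, the best bound we know for randomized ZO methods under a trace assumption is $\Omega(K)$ [13]. Theorem 3.3 exceeds it by a factor of up to $\sqrt{N/K}$ for methods that update one block at a time, and it does not restrict their information.

**Corollary 3.4 (No Selection Rule Is Dimension-Free at Fixed Radius).** There is $\mathcal L\in\mathcal F(r,R)$ on which every run of every $s$-block method takes at least

$$\frac1{200\,s}\min\big\{N,\ K+\sqrt{NK_R}\big\}$$

iterations to reach an $\varepsilon$-stationary point. For $N=d$, finite $R$, and all other parameters fixed, this is $\Omega(\sqrt d)$.

**Remark on the Rate of [12].** In the noise-free case, Theorem 3.3 of [12] bounds the average squared gradient norm by

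$$O\Big(\frac{r^2}{\bar\rho T}+\frac{s^2}{dT}+\frac{\Delta}{\alpha T}\Big),$$

where $\bar\rho$ is the average of the alignments $\operatorname{Tr}(M_t^\top HM_t)/\|H\|$. Its radius is $2\alpha sG+2\mu\sqrt d$, where $G$ bounds the gradient and $\mu=O(1/(L\sqrt{\bar\rho dT}))$.

Fix $s$ and take any coordinate masks $M_t$ of size $s$. Then $H(\theta_t)+LM_t$ is an envelope for the smoothness constant $2L$. It has intrinsic dimension at most $r+s$ and alignment in $[s/2,s]$. The admissible step size, the radius and the $O(1/T)$ bound can therefore be taken independent of $d$, which contradicts Corollary 3.4 as $d\to\infty$.

The proof in [12] treats the mean of the estimator as a smoothed gradient, whereas it is $M_tM_t^\top$ times that gradient. The corollary shows that no way of choosing coordinate masks repairs the statement.

At radius zero we can also identify the leading constant.

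**Theorem 3.5 (Sharp Constant).** For every $R$, we have $k^\star(R)\le\sqrt{\pi NK}$. Conversely, for each $\delta\in(0,1/10]$ there is $C_\delta$ such that, if $T_0\ge C_\delta$ and $N\ge\pi K/\delta^2$, then

$$k^\star(0)\ge(1-7\delta)\sqrt{\pi NK}.$$

**On the Constant $\sqrt\pi$.** The following heuristic guides both proofs. Let $k$ coordinates perform reflected Brownian motions for time $t$. Each ends at mean distance $\sqrt{2t/\pi}$ from zero, so a slope of $\varepsilon/\sqrt N$ per coordinate gains $k\varepsilon\sqrt{2t/(\pi N)}$. Curvature costs at most $rLt/2$, however large $k$ is. The best $t$ gives a net gain of $k^2\varepsilon^2/(\pi NrL)$, which equals $\Delta$ at $k=\sqrt{\pi NK}$.

### 3.3 Query Lower Bound for Sparse Updates

A ZO method must also find the sparse point. We now take $N=d\ge2$ and allow exact evaluations anywhere, so that only the output is constrained.

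**Theorem 3.6 (Evaluations Times Sparsity).** Let $1\le k\le d$ and $K'=K_{R\sqrt{\log d}}$. Suppose a randomized algorithm makes at most $Q$ evaluations and, for every convex $\mathcal L\in\mathcal F(r,R)$, returns a $k$-sparse $\varepsilon$-stationary point with probability at least $1/2$. Then

$$Q+1\ \ge\ c\,\min\Big\{d,\ \frac{dK'}{k\log(ed/k)}\Big\}.$$

The number $k$ must satisfy the same lower bound.

**Observations.** The last statement shows that the term $\sqrt{dK_R}$ in Theorem 3.3 persists for convex losses, up to logarithms. Also, a method that makes two evaluations and changes $s$ coordinates per iteration has $Q=2T$ and $k\le sT$. It therefore needs $T=\widetilde\Omega(\min\{d,\sqrt{dK_R/s}\})$ iterations.

## 4 Attaining the Limits with Function Evaluations

### 4.1 Why Add Noise to a Sparse Step?

An unbiased sparse version of a gradient step moves a few coordinates a long way. A local envelope gives no control over the curvature along such a move. If we add Gaussian noise to the selected coordinates, integration by parts expresses the extra loss through diagonal Hessian entries at a common random point, with bounded weights. The pointwise trace bound then applies. A second use of noise returns most previously changed coordinates to zero.

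### 4.2 Spike-and-Slab Descent

**Overall Procedure.** Let $N=d$ and fix a target $k\in[\sqrt{dK},d]$. Set

$$\sigma=\frac{\varepsilon}{20L\sqrt r},\qquad p=\frac{k}{d\sqrt{T_0}},\qquad J=\lceil25T_0\rceil .$$

Starting from $\theta_0=0$, round $j$ has two steps.

1. **Sparse step.** Put $w=-\nabla\mathcal L(\theta_j)/(L\sigma)$ and $p_i=\min\{1,\max\{p,|w_i|\}\}$. With independent uniform $U_i\in[0,1]$ and Gaussian $\xi_i$, set
$$X_i=\sigma\,\mathbf 1\{U_i\le p_i\}\,(w_i/p_i+\xi_i).$$
2. **Absorption.** From each coordinate of $\theta_j+X$, run an independent Brownian motion for time $\sigma^2$, stopped at zero. Call the result $\theta_{j+1}$.

The output is a uniformly chosen iterate among $\theta_0,\dots,\theta_{J-1}$.

**Implementation.** Absorption needs no evaluations. From a coordinate $z$, draw $z'=z+\sigma\xi$ and replace it by $0$ with probability $\min\{1,e^{-2zz'/\sigma^2}\}$. The vector $X$ is defined through the gradient, but Appendix E.2 samples it from finite differences without estimating the whole gradient.

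**Theorem 4.1 (Upper Bound on the Trade-off).** Let $\sqrt{dK}\le k\le d$. For every $\mathcal L\in\mathcal F(r,0)$, this implementation makes

$$O\Big(\frac{dK}{k}\sqrt{T_0}\,\log d\Big)$$

evaluations. With probability at least $2/3$, it returns an $\varepsilon$-stationary point with $O(k)$ nonzero coordinates.

For $R\le\sqrt{\Delta/(rL)}$, the choice $k=\sqrt{dK}$ gives the optimal order of sparsity. At these radii and fixed $T_0$, Theorems 3.6 and 4.1 give $Qk=\widetilde\Theta(rd)$ from $k\asymp\sqrt{rd}$ up to $k=d$.

## 5 Discussion

### 5.1 Adaptive Block Selection

Under a local curvature assumption, matching the expected alignment does not make sparse updates as effective as dense ones. Adaptive selection cannot close the gap, because all sufficiently sparse points may have large gradients. A dimension-free analysis of sparse masks must assume an envelope at radius of order $\varepsilon\sqrt d/(rL)$, or use structure beyond Assumption 3.1.

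### 5.2 Limitations

Theorems 3.6 and 4.1 differ by $\sqrt{T_0}$ and logarithms at small radius, and we do not close this gap. The algorithm uses dense probes, so it reduces the support of the update but not the memory traffic of probing. The constant $\sqrt\pi$ is shown to be sharp only at $R=0$, and its upper bound is an existence result. Finally, when $N\le K$, as with a few dozen layer-sized blocks, Theorem 3.3 only forces a constant fraction of the blocks to change. It does not conflict with the speedups measured in [12].

## 6 Conclusion

We determined how many blocks must change to reach stationarity under the local intrinsic dimension assumption. The answer grows from order $K$ to $\sqrt{\pi NK}$ as the radius shrinks, while dense perturbation needs $O(K)$ evaluations at every radius. We also bounded the evaluations needed to find such sparse points, tightly in $d$, $r$ and $k$ up to logarithms.

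# Supplementary Materials

## A Related Works

**Dimension Dependence in Zeroth-Order Optimization.** Without a trace assumption, $\Theta(dT_0)$ evaluations are needed in high dimension [11, 18]. Effective-rank analyses were developed in [9, 19]. Akiyama [2] proves the $O(K)$ rate for the Gaussian two-point method under a pointwise trace-norm bound, and gives an example whose envelope trace grows with the radius. Peng, Tang and Jia [13] prove $O(K)$ when only the positive eigenvalues are counted. They also prove $\Omega(K)$ for randomized methods when $K\le d$, and dimension-dependent lower bounds for deterministic methods. These works do not study the support of stationary points.

**Sparse Approximate Solutions.** Known trade-offs between sparsity and accuracy for convex losses are stated through an $\ell_1$ bound on a comparator [6, 14]. Bounding a support by second-order optimality for a concave penalty is an established idea [4], used recently by Friedland [5]. Appendix C.1 follows this idea. It obtains the sharp constant by using a penalty that solves a heat equation and optimizing its time parameter jointly with $\theta$.

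**Tools.** Appendix D bounds the Laplacian of a smoothed support function by a Gaussian width, as in [1]. It also uses a standard rotational symmetry argument, which appears in [13]. Our algorithm combines magnitude-proportional sparsification [17], precision sampling [3], and Brownian rounding in the spirit of [8]. Its analysis uses Stein kernels [15].

## B Proof for Support Complexity

From now on we write $\tau=rL=K\varepsilon^2/\Delta$. In the lower bounds of Appendices B and C, the loss depends only on the first coordinate of each block, so we may assume $d=N$.

### B.1 Auxiliary Lemmas

**Lemma B.1.** For $R>0$, we have $k^\star(R)\le2K+2\sqrt N\Delta/(\varepsilon R)$.

*Proof.* Define $\beta$ by $1/\beta=\tau/\varepsilon^2+\sqrt N/(\varepsilon R)$. Suppose $g=\nabla\mathcal L(\theta)$ has $\|g\|>\varepsilon$, and let $h_j$ be the trace of the $j$-th diagonal block of $H(\theta)$. The nonnegative numbers $\beta\tau/\varepsilon^2$ and $\beta\sqrt N/(\varepsilon R)$ sum to one, so

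$$\sum_j\big(\beta h_j+\beta^2/R^2\big)\le\beta\tau+N\beta^2/R^2\le\varepsilon^2 .$$

Hence some block satisfies $\|g^{(j)}\|^2>\beta h_j+\beta^2/R^2$. Move it along $-g^{(j)}$ by the distance $\beta/\|g^{(j)}\|\le R$. The loss falls by at least

$$\beta-\frac{h_j\beta^2}{2\|g^{(j)}\|^2}\ge\frac\beta2 .$$

Starting from $0$, this can happen at most $2\Delta/\beta$ times. ∎

**Lemma B.2.** For every $R$, we have $k^\star(R)\ge\min\{N/2,K/8\}$.

*Proof.* Let $n=\min\{N,\lfloor K/3\rfloor\}$ and $a=\Delta/(\varepsilon\sqrt{3n})$, and take

$$\mathcal L(\theta)=-\frac\Delta n\sum_{i\le n}\sin(\theta_i/a).$$

The initial gap is $\Delta$. The Hessian is diagonal and supported on $n$ coordinates, with entries of magnitude at most $3\varepsilon^2/\Delta\le L$. Since $3n\varepsilon^2/\Delta\le\tau$, we have $\mathcal L\in\mathcal F(r,\infty)$.

If $\|\theta\|_0\le n/2$, then at least $n/2$ partial derivatives have magnitude $\varepsilon\sqrt{3/n}$. So $\theta$ is not $\varepsilon$-stationary. ∎

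The next instance lets each coordinate make only bounded progress. The curvature that enforces this is switched off once many coordinates have moved.

**Lemma B.3.** For $R<\infty$, we have $k^\star(R)\ge\min\{N/4,\sqrt{NK_R}/160\}$.

*Proof.* Let $\phi$ vanish on $[3,\infty)$ and satisfy $\phi''(z)=(1-|z-2|)_+$. Then $\phi\ge0$, $-1\le\phi'\le0$, and $\phi(z)=2-z$ for $z\le1$. Set

$$m=\min\Big\{N,\frac{\sqrt{NK_R}}{40}\Big\},\qquad a=\frac{\Delta\sqrt N}{3m\varepsilon}\ge4R,$$

$$A(u)=\frac1m\sum_i(1-\cos u_i),\qquad B(u)=\frac1m\sum_i\sin u_i,\qquad Z=A+\sin B .$$

Define $F=\phi\circ Z$ and $\mathcal L(\theta)=\frac\Delta2F(\theta/a)$. Then $\mathcal L(0)=\Delta$ and $\mathcal L\ge0$.

**Sparse points.** If $\|u\|_0\le m/4$, then $A\le1/2$ and $|B|\le1/4$, so $\phi'(Z)=-1$. At least $3N/4$ coordinates are zero, and each of them has $\partial_iF=-\cos(B)/m$. Thus

$$\|\nabla\mathcal L(au)\|\ge\tfrac32\,\varepsilon\cos(1/4)\sqrt{3/4}>\varepsilon .$$

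**Smoothness.** Write $\mathbf s=(\sin u_i)_i$ and $\mathbf c=(\cos u_i)_i$. Then $m\nabla Z=\mathbf s+\cos(B)\,\mathbf c$ and

$$\nabla^2F=\phi''\,\nabla Z\nabla Z^\top+\frac{|\phi'|\sin B}{m^2}\,\mathbf c\mathbf c^\top+\frac{|\phi'|}{m}\operatorname{diag}\big(\cos B\sin u_i-\cos u_i\big).\tag{1}$$

Its norm is at most $3N/m^2+\sqrt2/m$. Passing from $F$ to $\mathcal L$ multiplies Hessians by

$$\chi=\frac{\Delta}{2a^2}=\frac{9\varepsilon^2}{2\Delta}\cdot\frac{m^2}{N}.$$

Since $m\le N$, we get $\|\nabla^2\mathcal L\|\le20\varepsilon^2/\Delta\le L$.

**Envelope.** Fix $u$ and let $\mathcal B$ be the ball of radius $1/4$ around it. At each point, the first two terms of (1) sum to at most $(2\mathbf s\mathbf s^\top+3\mathbf c\mathbf c^\top)/m^2$. Both $\mathbf s$ and $\mathbf c$ are $1$-Lipschitz, and $(x+y)(x+y)^\top\preceq2xx^\top+2\|y\|^2I$. So throughout $\mathcal B$ these terms are dominated by

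$$H_1=\frac{4\,\mathbf s(u)\mathbf s(u)^\top+6\,\mathbf c(u)\mathbf c(u)^\top+I}{m^2},\qquad\operatorname{Tr}H_1\le\frac{7N}{m^2}.$$

If $Z\ge3$ on $\mathcal B$, the third term of (1) vanishes, and we put $S=\emptyset$. Otherwise choose $u^\circ\in\mathcal B$ with $Z(u^\circ)<3$, and let

$$S=\{i:\operatorname{dist}(u_i^\circ,2\pi\mathbb Z)>1/4\}.$$

Since $A(u^\circ)<4$, we have $|S|\le4m/(1-\cos\frac14)\le130m$.

For $i\notin S$ and $u'\in\mathcal B$, the coordinate $u_i'$ lies within $3/4<\pi/4$ of $2\pi\mathbb Z$. Then $|\sin u_i'|\le\cos u_i'$, so the $i$-th entry of the third term is nonpositive. For $i\in S$, that entry is at most $\sqrt2/m$.

Let $P_S$ be the coordinate projection onto $S$. We have shown that $H=\chi(H_1+\sqrt2P_S/m)$ dominates $\nabla^2\mathcal L$ on the ball of radius $a/4\ge R$ around $au$. Finally, $m^2/N\le K/1600$ and $K\ge T_0\ge100$ give

$$\|H\|\le\frac{38\varepsilon^2}{\Delta}\le L,\qquad\operatorname{Tr}H\le\frac{9\varepsilon^2}{2\Delta}\Big(7+\frac{184m^2}{N}\Big)\le\tau .$$

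Hence $\mathcal L\in\mathcal F(r,R)$ and $k^\star(R)>m/4$. ∎

### B.2 Proof of Theorem 3.3 and Corollary 3.4

Lemmas B.2 and B.3 give the lower bound, because $\max\{x/8,y/160\}\ge(x+y)/168$. For the upper bound, $k^\star\le N$ always holds. If $K_R<K$, apply Lemma B.1. If $K_R=K$, apply the bound $\sqrt{\pi NK}$ proved in Appendix C.1.

The corollary follows because $T$ iterations change at most $sT$ blocks. ∎

## C Proof of the Sharp Constant

For $t,z\ge0$, define

$$\kappa_t(z)=\mathbb E\min\{z,\sqrt t\,|\xi|\},\qquad c_t=\sqrt{2t/\pi},$$

and extend $\kappa_t$ to an odd function of $z$. Then $|\kappa_t|\le c_t$. For $t>0$ and $z\ne0$, direct differentiation gives

$$\kappa_t'(z)=\mathbb P(\sqrt t|\xi|>|z|),\qquad\kappa_t''(z)=-\frac{2\operatorname{sign}(z)}{\sqrt t}\,\varphi\Big(\frac z{\sqrt t}\Big),$$

$$\partial_t\kappa_t(z)=\tfrac12\kappa_t''(z)+\operatorname{sign}(z)\,\dot c_t,\qquad\text{where }\dot c_t=\frac{dc_t}{dt}=\frac1{\sqrt{2\pi t}}.\tag{2}$$

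In particular, $\kappa_t'(0)=1$ and $\kappa_t'$ is $t^{-1/2}$-Lipschitz.

### C.1 Upper Bound in Theorem 3.5

Fix a real $k>\sqrt{\pi NK}$. Choose $\lambda,\lambda'>0$ with $\lambda+\lambda'=\varepsilon/\sqrt N$ and $k^2\lambda^2>\pi\tau\Delta$. On $\mathbb R^d\times[0,\infty)$, consider

$$P(\theta,t)=\mathcal L(\theta)+\sum_j\Big(\lambda'\|\theta^{(j)}\|+\lambda\kappa_t(\|\theta^{(j)}\|)\Big)-k\lambda c_t+\frac{\tau t}2 .$$

This function is continuous and coercive, so it has a minimizer $(\theta,t)$. We have $t>0$, because $P(\cdot,0)\ge\inf\mathcal L$ while

$$\min_{t'\ge0}P(0,t')=\mathcal L(0)-\frac{k^2\lambda^2}{\pi\tau}<\inf\mathcal L .$$

The penalty is $(\varepsilon/\sqrt N)$-Lipschitz in each block. By minimality, each block of $\nabla\mathcal L(\theta)$ has norm at most $\varepsilon/\sqrt N$, so $\theta$ is $\varepsilon$-stationary.

Let $S$ be the set of its nonzero blocks. For $j\in S$, let $e_j$ be the unit vector along $\theta^{(j)}$. Second-order optimality along $e_j$ gives

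$$e_j^\top\nabla^2\mathcal L(\theta)e_j+\lambda\kappa_t''(\|\theta^{(j)}\|)\ge0 .$$

The $e_j$ are orthonormal, so summing yields $\tau+\lambda\sum_{j\in S}\kappa_t''(\|\theta^{(j)}\|)\ge0$. By (2), optimality in $t$ reads

$$0=\lambda\dot c_t\,(|S|-k)+\frac12\Big(\tau+\lambda\sum_{j\in S}\kappa_t''(\|\theta^{(j)}\|)\Big).$$

Hence $|S|\le k$. Letting $k\downarrow\sqrt{\pi NK}$ completes the proof. ∎

### C.2 Lower Bound in Theorem 3.5

Set $k=(1-6\delta)\sqrt{\pi NK}$. The hypotheses give

$$K\le k\le\delta N,\qquad N/k^2\le3/K .\tag{3}$$

Let $\eta\in(0,\delta/2]$ be a number depending only on $\delta$, to be fixed below.

**Construction.** For $w,t>0$, put $\kappa_{w,t}(z)=\mathbb E\,\kappa_t(z+\sqrt w\,\xi)$. For $z\ge0$ we have

$$\kappa_{w,t}(0)=0,\qquad0\le\kappa_{w,t}\le c_t,\qquad\Big(1-\frac{z+\sqrt w}{\sqrt t}\Big)_+\le\kappa_{w,t}'(z)\le1,\tag{4}$$

$$-t^{-1/2}\le\kappa_{w,t}''\le0,\qquad\partial_w\kappa_{w,t}=\tfrac12\kappa_{w,t}'',\qquad(\partial_t-\partial_w)\kappa_{w,t}\le\dot c_t .\tag{5}$$

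For the concavity in (5), note that $\kappa_t''$ is odd and negative on $(0,\infty)$. A Gaussian centered at $z\ge0$ has at least as much density at $x>0$ as at $-x$. The remaining statements follow from the properties of $\kappa_t$ above and the heat equation.

On $\Omega=\{(w,t):w>0,\ t>\delta^2/4\}$ and for $y\in[0,\infty)^N$, define

$$G_{w,t}(y)=c_t-\frac{w+t}2-\frac1k\sum_i\kappa_{w,t}(y_i),\qquad V(y)=\eta\log\Big(1+\iint_\Omega e^{G_{w,t}(y)/\eta}\,dw\,dt\Big).$$

The function $V$ is nonnegative and nonincreasing in each coordinate. It is $C^2$, because the first two $y$-derivatives of $G$ are bounded uniformly on $\Omega$. Moreover $G_{w,t}(0)\le1/\pi$, and $e^{G_{w,t}(0)}$ is integrable over the positive quadrant. Therefore

$$V(0)\le1/\pi+C\eta.\tag{6}$$

Let $\nu_y$ be the probability measure on $\Omega\cup\{*\}$ proportional to the density $e^{G_{w,t}(y)/\eta}$ on $\Omega$ and to a unit mass at $*$. Set $G_*=0$. Then

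$$\nabla V=\mathbb E_{\nu_y}\nabla G,\qquad\nabla^2V=\mathbb E_{\nu_y}\nabla^2G+\eta^{-1}\operatorname{Cov}_{\nu_y}(\nabla G).$$

**Trace bound at every point.** By (5), on $\Omega$ the matrix $\nabla^2G$ is diagonal with entries in $[0,2/(\delta k)]$, and $\operatorname{Tr}\nabla^2G=1+2\partial_wG$. For each $t$,

$$\int_0^\infty\partial_wG\;e^{G/\eta}\,dw=\eta\,\big[e^{G/\eta}\big]_{w=0}^{\infty}\le0 .$$

Thus $\mathbb E_{\nu_y}\operatorname{Tr}\nabla^2G\le1$. Since $\|\nabla G\|^2\le N/k^2$, we obtain

$$\nabla^2V\succeq0,\qquad\operatorname{Tr}\nabla^2V\le1+\frac N{\eta k^2},\qquad\|\nabla^2V\|\le\frac2{\delta k}+\frac N{\eta k^2}.\tag{7}$$

**Slope near sparse points.** Suppose $y^\circ$ has at most $(1-\delta)k$ nonzero entries. We show that the event $\mathcal E=\{*\}\cup\{w>\delta^2t\}$ is unlikely under $\nu_{y^\circ}$.

By (4), $G_{w,t}(y^\circ)\ge\delta c_t-(w+t)/2$. This is at least $\delta^2/12$ on the rectangle $0<w<\delta^2/8$, $\delta^2/4<t<\delta^2/2$. Hence

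$$\nu_{y^\circ}(*)\le32\,\delta^{-4}e^{-\delta^2/(12\eta)} .$$

Next, (5) gives $(\partial_t-\partial_w)G_{w,t}(y^\circ)\ge\delta\dot c_t$. Conditional on $w+t=T$, the density of $w$ on $(0,T-\delta^2/4)$ therefore has logarithmic derivative at most $-\delta/(\eta\sqrt{2\pi T})$. Its tail is bounded by that of an exponential variable with this rate. The event $w>\delta^2t$ implies $w>\delta^2T/2$, and $T\ge\delta^2/4$. It follows that

$$\nu_{y^\circ}(w>\delta^2t)\le e^{-\delta^4/(11\eta)} .$$

Now fix $\eta$ so small that these two bounds sum to at most $\delta/e$, and so that (6) gives $V(0)\le(1+\delta)/\pi$.

Put $b=\eta k/N\le\delta^2/2$. Let $y$ be obtained from $y^\circ$ by replacing zero entries with numbers in $[0,b]$. Each $G_{w,t}$ decreases by at most $Nb/k=\eta$, so $\nu_y(\mathcal E)\le e\,\nu_{y^\circ}(\mathcal E)\le\delta$. Outside $\mathcal E$, (4) gives $\kappa_{w,t}'(y_i)\ge1-2\delta$ whenever $y_i\le b$. Thus

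$$-\partial_iV(y)\ge(1-3\delta)/k\qquad\text{whenever }y_i\le b.\tag{8}$$

**Extension to $\mathbb R^N$.** Define $h$ by $h(-b)=h'(-b)=0$ and $h''(z)=\frac2b(1-|z+b|/b)_+$. Then $h\ge0$, $|h'|\le1$, $h'(0)=1$ and $h(0)\le b$. Put

$$F(u)=V\big(h(u_1),\dots,h(u_N)\big),\qquad\mathcal L(\theta)=\frac{\pi\Delta}{1+\delta}\,F\Big(\theta\sqrt{\frac{\tau}{\pi\Delta}}\Big).$$

Condition (C-2) holds because $0\le F\le V(0)$. With $D=\operatorname{diag}(h'(u_i))$,

$$\nabla^2\mathcal L=\frac{\tau}{1+\delta}\Big(D\,\nabla^2V\,D+\operatorname{diag}\big(\partial_iV\cdot h''(u_i)\big)\Big).$$

The diagonal term lies between $-\frac{2N}{\eta k^2}I$ and $0$, so $H=\frac{\tau}{1+\delta}D\nabla^2VD$ dominates the Hessian. By (3) and (7),

$$\operatorname{Tr}H\le\tau\,\frac{1+3/(\eta K)}{1+\delta},\qquad\|H\|,\ \|\nabla^2\mathcal L\|\le\frac\tau K\Big(\frac2\delta+\frac9\eta\Big).$$

Since $\tau/K=L/T_0$, we have $\mathcal L\in\mathcal F(r,0)$ once $T_0\ge C_\delta$.

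If $\|\theta\|_0\le(1-\delta)k$, then (8) applies to all of its zero coordinates, and there are at least $(1-\delta)N$ of them. Therefore

$$\|\nabla\mathcal L(\theta)\|\ge\frac{\varepsilon\sqrt{\pi K}}{1+\delta}\cdot\frac{(1-3\delta)\sqrt{(1-\delta)N}}k=\varepsilon\,\frac{(1-3\delta)\sqrt{1-\delta}}{(1+\delta)(1-6\delta)}>\varepsilon .$$

Hence $k^\star(0)>(1-\delta)k\ge(1-7\delta)\sqrt{\pi NK}$. ∎

## D Proof of Theorem 3.6

Set

$$\omega=3\sqrt{k\log(ed/k)},\qquad\gamma^2=\min\Big\{\frac1{16},\frac{K'}{1152\,\omega^2}\Big\},\qquad a=\frac{\Delta}{12\,\varepsilon\gamma\omega}.$$

We may assume $R<\infty$, so that $\gamma>0$. These choices give $a^2\ge8R^2\log d$.

**A penalty for sparse vectors.** Let $\mathcal D$ be the convex hull of the $k$-sparse unit vectors. Gaussian concentration, applied to each of the $\binom dk$ supports, gives

$$\mathbb E\max_{z\in\mathcal D}\langle z,\xi\rangle\le\sqrt k+\sqrt{2\log\tbinom dk}\le\omega .$$

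Define

$$h(x)=\max_{z\in\mathcal D}\Big\{\langle z,x\rangle-\frac{a\omega}2\|z\|^2\Big\},\qquad\Psi(x)=\mathbb E\,h(x+a\xi)+\frac{a\omega}2 .$$

The function $h$ is convex. Its gradient lies in $\mathcal D$ and is $1/(a\omega)$-Lipschitz. So $\Psi$ is smooth and convex, and

$$\|\nabla\Psi\|\le1,\qquad\|\nabla^2\Psi\|\le\frac1{a\omega},\qquad\operatorname{Tr}\nabla^2\Psi(x)=\frac{\mathbb E\langle\xi,\nabla h(x+a\xi)\rangle}{a}\le\frac\omega a .$$

Also $\Psi(0)\le3a\omega/2$. By Jensen's inequality, $\Psi(x)\ge\|x\|$ for every $k$-sparse $x$.

To find an envelope, let $y=x+az$ with $\|z\|\le R/a$, and put $\Lambda=\exp(\langle\xi,z\rangle-\|z\|^2/2)$. The Hessian of $h$ exists almost everywhere, and $\nabla^2\Psi(y)=\mathbb E[\Lambda\,\nabla^2h(x+a\xi)]$. A Gaussian tail bound gives $\mathbb E[\Lambda\mathbf 1\{\Lambda>e\}]\le e^{-1/(8\|z\|^2)}\le1/d$. Hence

$$\nabla^2\Psi(y)\preceq A:=3\nabla^2\Psi(x)+\frac I{a\omega d},\qquad\operatorname{Tr}A\le\frac{4\omega}a,\qquad\|A\|\le\frac4{a\omega}.$$

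**The hard family.** For a unit vector $v$, let

$$Z(x)=4\varepsilon\big(\gamma\Psi(x)-\langle v,x\rangle\big),\qquad\mathcal L_v=\frac\Delta2\log\big(1+e^{2Z/\Delta}\big).$$

This loss is convex and nonnegative. Since $Z(0)\le\Delta/2$, we have $\mathcal L_v(0)\le\Delta$. Also $3\varepsilon\le\|\nabla Z\|\le5\varepsilon$. With $b=4\varepsilon\gamma$,

$$\nabla^2\mathcal L_v\preceq b\,\nabla^2\Psi+\frac{\nabla Z\nabla Z^\top}{2\Delta}.$$

For $\|y-x\|\le R$, write $\nabla Z(y)=\nabla Z(x)+b\bar A(y-x)$, where $\bar A$ is the average of $\nabla^2\Psi$ on the segment. Then

$$\bar A(y-x)(y-x)^\top\bar A\preceq R^2\bar A^2\preceq\frac{R^2}{a\omega}A .$$

Since $R\le a$ and $ba\omega=\Delta/3$, we have $bR^2/(\Delta a\omega)\le1$. Thus $H=2bA+\nabla Z(x)\nabla Z(x)^\top/\Delta$ dominates $\nabla^2\mathcal L_v(y)$. It satisfies

$$\operatorname{Tr}H\le(384\gamma^2\omega^2+25)\frac{\varepsilon^2}\Delta\le\tau,\qquad\|H\|\le(384\gamma^2+25)\frac{\varepsilon^2}\Delta\le L .$$

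So $\mathcal L_v\in\mathcal F(r,R)$.

**Success requires correlation.** If $Z(x)\ge0$, then $\|\nabla\mathcal L_v(x)\|\ge3\varepsilon/2$. Every $k$-sparse $\varepsilon$-stationary point therefore satisfies

$$\langle v,x\rangle>\gamma\|x\|.\tag{9}$$

For $v=(1,\dots,1)/\sqrt d$, this forces $k>\gamma^2d$, which proves the last statement of the theorem.

Now draw $v$ uniformly from the sphere and fix the algorithm's randomness. We may assume $Q+1\le d$. An evaluation at $x$ is determined by $x$ and $\langle v,x\rangle$, so we may reveal this inner product instead.

Apply Gram–Schmidt to the queries and the output, padding when needed. This gives orthonormal vectors $q_1,\dots,q_{Q+1}$, each determined by the earlier inner products. Given those products, the component of $v$ orthogonal to the earlier vectors is uniform on a sphere. By induction, $(\langle v,q_t\rangle)_t$ has the law of the first $Q+1$ coordinates of $v$.

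By (9), success implies $\sum_t\langle v,q_t\rangle^2>\gamma^2$. This sum has mean $(Q+1)/d$, so Markov's inequality gives $Q+1\ge\gamma^2d/2$. ∎

## E Proof of Theorem 4.1

### E.1 Analysis of the Exact Procedure

**Lemma E.1.** For the sparse step $X$ at a point $\theta$,

$$\mathbb E\,\mathcal L(\theta+X)\le\mathcal L\big(\theta-\nabla\mathcal L(\theta)/L\big)+\tfrac52\sigma^2\tau .$$

*Proof.* Each $X_i/\sigma$ has the form $Y=B(m+\xi)$, where $B\sim\mathrm{Bernoulli}(q)$ and either $|m|\le1$ or $q=1$. We claim that there is a function $\Gamma$ with $0\le\Gamma\le5$ such that

$$\mathbb E[(Y-qm)\psi(Y)]=\mathbb E[B\,\Gamma(Y)\psi'(Y)]\tag{10}$$

for every $C^1$ function $\psi$ with bounded derivative.

By symmetry, assume $m\ge0$. Subtracting a constant from $\psi$, assume $\psi(0)=0$. Fubini's theorem then gives (10) with

$$\Gamma(y)\varphi(y-m)=\begin{cases}\int_y^\infty(z-qm)\varphi(z-m)\,dz,&y>0,\\[2pt]\int_{-\infty}^y(qm-z)\varphi(z-m)\,dz,&y<0.\end{cases}$$

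For $y>0$, this equals $\Gamma(y)=1+(1-q)m\,\Phi(m-y)/\varphi(m-y)$. Since $\Phi/\varphi$ is increasing and $\Phi(1)/\varphi(1)<4$, it lies in $[1,5]$. For $y<0$, the integrand is nonnegative, and $\Gamma(y)=1-(1-q)m\,\Phi(y-m)/\varphi(y-m)\le1$. This proves the claim.

Now put $z_t=\theta+\mathbb EX+t(X-\mathbb EX)$. The coordinates of $X$ are independent, so applying (10) to each gives

$$\frac d{dt}\mathbb E\,\mathcal L(z_t)=t\sigma^2\,\mathbb E\sum_iB_i\Gamma_i(Y_i)\,\partial_{ii}\mathcal L(z_t)\le5t\sigma^2\tau .$$

The inequality uses $\partial_{ii}\mathcal L(z_t)\le H(z_t)_{ii}$ and $H(z_t)\succeq0$. Integrate over $[0,1]$ and use $\mathbb EX=-\nabla\mathcal L(\theta)/L$. ∎

**Stationarity.** By Itô's formula, absorption raises the expected loss by at most $\sigma^2\tau/2$. Together with Lemma E.1 and smoothness, this gives

$$\mathbb E\,\mathcal L(\theta_{j+1})\le\mathbb E\,\mathcal L(\theta_j)-\frac{\mathbb E\|\nabla\mathcal L(\theta_j)\|^2}{2L}+3\sigma^2\tau .$$

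Write $w^j$ and $X^j$ for the vectors of round $j$. Summing over rounds,

$$\frac1J\sum_{j<J}\mathbb E\|\nabla\mathcal L(\theta_j)\|^2\le\frac{2L\Delta}J+6L\sigma^2\tau\le\frac{\varepsilon^2}{10},\qquad\frac1J\sum_{j<J}\mathbb E\|w^j\|^2\le40r.\tag{11}$$

The output is therefore $\varepsilon$-stationary with probability at least $0.9$.

**Sparsity.** A Brownian motion started at $z$ avoids zero for time $n\sigma^2$ with probability

$$S_n(z)=\mathbb P\big(|\xi|<|z|/(\sigma\sqrt n)\big).$$

This function is $1/(\sigma\sqrt n)$-Lipschitz. Put $S_0(z)=\mathbf 1\{z\ne0\}$, fix $n$, and let $\Pi_j=\sum_iS_{n-j}(\theta_{j,i})$. For $j<n$, the Markov property gives

$$\mathbb E[\Pi_{j+1}\mid\theta_j,X^j]=\sum_iS_{n-j}(\theta_{j,i}+X^j_i)\le\Pi_j+\frac{\|X^j\|_1}{\sigma\sqrt{n-j}} .$$

We have $\Pi_0=0$ and $\Pi_n=\|\theta_n\|_0$. Also,

$$\mathbb E[\|X^j\|_1\mid\theta_j]\le\sigma\Big(\|w^j\|_1+\sum_ip_i\Big)\le\sigma\big(2\sqrt d\,\|w^j\|+pd\big).$$

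Average over $n<J$ and use (11). The expected support size of the output is at most

$$2\sqrt J\big(2\sqrt{40rd}+pd\big)=O(\sqrt{dK}+k)=O(k).$$

By Markov's inequality, it is $O(k)$ with probability at least $0.9$.

### E.2 Sampling the Step from Function Values

Draw the $U_i$ and define $v_i=w_i/\max\{U_i,p\}$. Then $\mathbb E\|v\|^2\le2\|w\|^2/p$.

For any known $z$, the measurement $\langle v,z\rangle$ is a derivative of $\mathcal L$ in a known direction $u$. Two evaluations give it with error at most $\mu L\|u\|^2/2$. Let $\ell=\lceil C\log d\rceil$ and $\zeta=e^{-\ell}$. For each measurement, choose $\mu>0$ so that the error is at most $\zeta/(1+\|z\|)$.

**Step 1: estimate the norm.** Take $\ell$ measurements with Gaussian $z$, and let $W$ be one plus four times their mean square. By chi-squared concentration, except with probability $Ce^{-c\ell}$,

$$\max\{1,\|v\|^2\}\le W\le C(1+\|v\|^2).$$

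Put $n=\lceil\ell W\rceil$.

**Step 2: find the large entries.** Let $\hat v$ be the average of $n$ measured copies of $\langle v,z\rangle z$ with Gaussian $z$. Each entry $\langle v,z\rangle z_i$ has mean $v_i$ and subexponential norm $O(\|v\|)$. Bernstein's inequality gives $\|\hat v-v\|_\infty\le1/3$, except with probability $Cde^{-c\ell}$.

On this event, $\mathcal A=\{i:|\hat v_i|\ge2/3\}$ contains every $i$ with $|v_i|\ge1$, and $|\mathcal A|\le9\|v\|^2$. For each $i\in\mathcal A$, measure $w_i$ and sample $X_i$ from its definition.

**Step 3: sample the remaining entries.** For $i\notin\mathcal A$ we have $|v_i|<1$. If $U_i>p$, then $U_i>p_i$, so $X_i=0$. If $U_i\le p$, then $p_i=p$, so $X_i/\sigma\sim\mathcal N(v_i,1)$. It remains to sample $\mathcal N(v',I)$, where $v'$ is the restriction of $v$ to a known set of coordinates.

Put $y=v'/\sqrt n$, so that $\|y\|^2\le1/\ell$. Draw a Gaussian $z$ on this set and accept it with probability $\min\{1,e^{\langle y,z\rangle-1}\}$. Each trial uses one measurement and succeeds with probability at least $1/(2e)$.

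The accepted law is $\mathcal N(y,I)$ reweighted by $\min\{1,e^{1-\langle y,z\rangle}\}$. Its total variation distance from $\mathcal N(y,I)$ is at most

$$\mathbb P_{z\sim\mathcal N(y,I)}\big(\langle y,z\rangle>1\big)\le e^{-\ell/8}.$$

Sum $n$ accepted vectors and divide by $\sqrt n$. The result is within total variation $ne^{-\ell/8}$ of $\mathcal N(v',I)$. It takes at most $20n$ trials, except with probability $e^{-cn}$.

**Finite-difference errors.** The estimates $W$ and $\hat v$ already allow for these errors. Each acceptance decision changes with probability at most $\zeta$. An inclusion decision in Step 2 changes only if $U_i$ is within $\zeta$ of $|w_i|$, which has total probability at most $2d\zeta$. The map $w_i\mapsto w_i/p_i$ is $1/p$-Lipschitz and $1/p\le\sqrt d$. So the errors in the Gaussian means add at most $d^{3/2}\zeta$ in total variation.

**Completing the proof.** We can thus couple each implemented round to the exact round. Given the current iterate, the coupling fails with probability at most $Cd^2\ell e^{-c\ell}\,\mathbb E(1+\|v\|^2)$. Otherwise the rounds agree and use $O(\ell(1+\|v\|^2))$ evaluations. Along the exact trajectory, (11) gives

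$$\mathbb E\sum_{j<J}\big(1+\|v^j\|^2\big)\le J\Big(1+\frac{80r}p\Big)=O\Big(\frac{dK}k\sqrt{T_0}\Big).$$

This is $O(d^{3/2})$, since $T_0\le K\le d$ and $k\ge\sqrt{dK}$. A large enough constant in $\ell$ therefore makes the total coupling failure probability at most $0.03$.

Stop the algorithm if it exceeds a sufficiently large constant times $\ell\,dK\sqrt{T_0}/k$ evaluations. By Markov's inequality, this adds failure probability at most $0.1$. Together with the two failure events of Appendix E.1, the total is at most $0.33<1/3$. ∎
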